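# Sample Complexity of Distinguishing Cause from Effect through a Hidden Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two correlated variables $X$ and $Y$ over a domain of size $k$ whose dependence passes through a hidden variable with $r$ states. The hidden variable is either a mediator, in one of the two directions, or a confounder. We ask how many interventional samples $m_2$ are needed to tell which, given $m_1$ observational samples. For $r\le\sqrt k$ we determine the tradeoff up to logarithmic factors and show that it has a jump. For constant correlation, $m_2$ stays near $\sqrt k$ while $m_1$ grows from $k$ to about $kr^{2/3}$. It then drops to about $r^{1/3}$, and from there on equals $\Theta(1+kr/m_1)$. The drop comes polynomially earlier than the $kr$ samples needed to learn the joint distribution. For a binary hidden variable, a constant-factor increase in $m_1$ takes $m_2$ from $\Theta(\sqrt k)$ to $\Theta(1)$. The algorithm rests on a decomposition of matrices of small nonnegative rank. The lower bounds use overlapping planted submatrices and hold for adaptive interventions.

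## 1 Introduction

A correlation between two variables with many values can have a simple origin. Thousands of compounds may act on thousands of possible outcomes through a few pathways. Alternatively, a few patient types may determine both which compound is taken and which outcome occurs. In either case the dependence between $X$ and $Y$ passes through an unobserved variable $U$ with few states, as in Figure 1.

$$\text{(a) } X\to U\to Y\qquad\quad \text{(b) } X\leftarrow U\leftarrow Y\qquad\quad \text{(c) } X\leftarrow U\to Y$$

*Figure 1: Three roles of a hidden variable $U$ with $r$ states.*

The three structures generate the same joint distributions, so only interventions can separate them. Acharya et al. (2023) studied how many interventional samples this takes when nothing is assumed about the mechanism. For constant correlation and domain size $k$, they showed that the number falls from $k^{2/3}$ to $\sqrt k$ as the number of observations grows to $k$. Their upper bound then stays at $\sqrt k$ until about $k^2$ observations, where it becomes a constant.

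In this work we ask how the number of hidden states changes the value of an observation. With about $kr$ observations one can learn the joint distribution, after which a constant number of experiments suffices. One might therefore expect either a gradual decline up to $kr$ or a drop at $kr$.

Neither happens. For $r\le\sqrt k$, observations beyond the first $k$ save at most a polylogarithmic factor until there are about $kr^{2/3}$ of them. At that point the number of experiments drops by a factor of about $\sqrt k/r^{1/3}$. For example, if $r=\sqrt k$, then $m_2$ falls from $k^{1/2}$ to $k^{1/6}$ at $m_1\approx k^{4/3}$, whereas learning takes $k^{3/2}$ samples.

**Organization.** Section 1.1 formulates the problem and Section 1.2 states the results. Sections 1.3 and 1.4 cover related work and the ideas behind the proofs. Section 2 gives the algorithm and Section 3 the main lower bound. Two shorter lower bounds are proved in the appendices.

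### 1.1 Problem formulation

Let $X,Y\in[k]$ and $U\in[r]$ follow a structural causal model with one of the graphs in Figure 1. That is, each variable is a function of its parents and of its own independent noise. In all three cases

$$P(x,y)=\sum_{u=1}^r\pi_u\,p_u(x)\,q_u(y)\tag{1}$$

for some distributions $\pi,p_u,q_u$. Conversely, each of the three graphs can generate every distribution of the form (1).

**Definition 1** (TV-correlation; Acharya et al., 2023). $\rho_{\rm TV}(X,Y)=d_{\rm TV}(P[X,Y],P[X]P[Y])$.

The algorithm never sees or sets $U$. It has two kinds of samples.

- **Observational samples** are independent draws from $P$.
- **Interventional samples** come from setting one variable and observing the other. Under $do(X=x)$, the outcome has law $P[Y\mid X=x]$ in structure (a), and $P[Y]$ in structures (b) and (c). Interventions on $Y$ are symmetric. Each intervention may depend on all earlier data.

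**Definition 2** (Causal Structure Identification with $r$ states). *An algorithm solves $\mathrm{CSI}(k,r,\varepsilon)$ if, for every such model with $\rho_{\rm TV}(X,Y)\ge\varepsilon$, it outputs the correct graph with probability at least $2/3$. We write $m_1$ and $m_2$ for its worst-case numbers of observational and interventional samples.*

The case $r=k$ is the problem of Acharya et al. (2023). Throughout, $2\le r\le k$, the domain size $k$ exceeds an absolute constant, and $\varepsilon$ is below an absolute constant. The letters $c$ and $C$ denote small and large absolute constants, which may differ between statements.

### 1.2 Our results

The jump occurs at

$$m^\star=\frac{k}{\varepsilon^2}\,\min\Big\{r,\ (r/\varepsilon)^{2/3}\Big\}.$$

For $r\le\sqrt k$, the theorems below give the following tradeoff.

| Observational samples | Optimal $m_2$ |
|---|---|
| $k\le m_1\le c\,m^\star/\log^3k$ | $\sqrt k/\varepsilon^2$, up to a factor $O(\log^2k)$ |
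| $m_1\ge C\,m^\star\log^{2/3}k$ | $\Theta\big(1/\varepsilon^2+kr/(m_1\varepsilon^4)\big)$ |

The upper bound in the first row is due to Acharya et al. (2023, Theorems 1.1 and 1.2). Their tradeoff for $m_1\le k$ is unaffected by $r$, because their hard instances have a binary $X$.

**Above the threshold.** Few experiments suffice even when the joint distribution cannot yet be learned.

**Theorem 1.1.** *If $m_1\ge C\frac{k}{\varepsilon^2}\min\{r,(r\log k/\varepsilon)^{2/3}\}$, then there is an algorithm that solves $\mathrm{CSI}(k,r,\varepsilon)$ with*
$$m_2=O\Big(\frac1{\varepsilon^2}+\frac{kr}{m_1\varepsilon^4}\Big).$$

This value of $m_2$ is optimal up to a constant factor for every $r\le k$, by the next theorem. (For $m_1\ge m^\star$, its minimum is attained by the first term.)

**Theorem 1.2.** *If $m_1\ge k/\varepsilon^2$, then every algorithm that solves $\mathrm{CSI}(k,r,\varepsilon)$ has*
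$$m_2=\Omega\Big(\frac1{\varepsilon^2}+\min\Big\{\frac{kr}{m_1\varepsilon^4},\ \frac{\sqrt k}{\varepsilon^2\sqrt{\log k}}\Big\}\Big).$$

**Below the threshold.** Here the bottleneck gives almost no help.

**Theorem 1.3.** *If $r\ge C\log^3k$ and $m_1\le c\min\{m^\star,\ k^{3/2}/(\varepsilon^2\log k)\}$, then every algorithm that solves $\mathrm{CSI}(k,r,\varepsilon)$ has*
$$m_2=\Omega\Big(\frac{\sqrt k}{\varepsilon^2\log^2k}\Big).$$

**Very few states.** For $r<C\log^3k$, the first row of the table follows from a bound for binary $U$.

**Theorem 1.4.** *If $m_1\le ck/\varepsilon^2$, then every algorithm that solves $\mathrm{CSI}(k,2,\varepsilon)$ has $m_2=\Omega(\sqrt k/\varepsilon^2)$.*

Theorems 1.1 and 1.4 show that for every fixed $r$, the optimal $m_2$ falls from $\Omega(\sqrt k/\varepsilon^2)$ to $O(1/\varepsilon^2)$ while $m_1$ changes by a constant factor.

### 1.3 Related Work

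The closest work is that of Acharya et al. (2023), whose sampling model and correlation promise we use. Jamshidi et al. (2025) treat continuous variables. Janzing et al. (2011) and Zjawin et al. (2021) study the constraints that a hidden variable with few states places on observational data. Those constraints are identical for the three graphs in Figure 1.

Huang et al. (2018) and Jain and Orlitsky (2020) study the learning of low-rank distributions. The latter give an efficient learner using $O((kr/\varepsilon^2)\log^2(r/\varepsilon))$ samples. Up to that logarithmic factor, this yields the endpoint $m_2=O(1/\varepsilon^2)$ of Theorem 1.1. Learning needs $\Omega(kr/\varepsilon^2)$ samples, since (1) includes all distributions on $[r]\times[k]$.

A randomized experiment produces samples from either $P[X,Y]$ or $P[X]P[Y]$. Deciding which is a case of likelihood-free hypothesis testing. For distributions on $K$ points with masses $O(1/K)$, Gerber and Polyanskiy (2024) show that this is possible exactly when $m_2\gtrsim1/\varepsilon^2$, $m_1\gtrsim\sqrt K/\varepsilon^2$ and $m_1m_2\gtrsim K/\varepsilon^4$. Here $K=k^2$. Our results determine when $k^2$ can be replaced by the parameter count $kr$. Like Gerber et al. (2023), we test by training a classifier.

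Abrupt transitions are familiar in planted problems, including community detection (Mossel et al., 2015) and submatrix detection (Butucea and Ingster, 2013). We borrow from this literature the use of a truncated second moment to rule out estimation (Banks et al., 2018). Our leave-one-out step is a form of the cavity method (Mézard et al., 1987). The algorithm uses Maurey's sampling argument (Pisier, 1981), a change of density in the style of Lewis (1978), and the counting of low-rank sign patterns as in Srebro et al. (2004).

### 1.4 Our technique

**Our algorithm.** Call a hidden state heavy for a symbol if its conditional probability given that symbol exceeds $1/s$. The part of $P$ that is heavy on both sides has $O(ks)$ parameters, so it can be searched with about $ks/\varepsilon^2$ observations.

The rest of $P$ is close to a linear space of dimension $O(kr)$, and this space can be specified with about $kr/(s\varepsilon^2)$ bits. Within the correct space, logistic regression on $m_1$ samples either gains about $\gamma=m_1\varepsilon^4/(kr)$ over guessing, or reduces the problem to the heavy part. Selecting the correct space costs its description length divided by $\gamma$. Balancing the two costs gives $s\approx(r/\varepsilon)^{2/3}$.

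**Lower bound construction.** We superimpose $r$ random rectangles. Each contains a fraction $1/h^2$ of the rows and $1/h$ of the columns, where $h\approx\max\{2,(\varepsilon^2r)^{1/3}\}$. The information in one adaptive experiment is at most the largest row overlap between two draws from the posterior.

We bound this overlap in two steps. First, we reveal all rectangles but one and show that the last stays hidden. This controls the overlap of every pair of rectangles. Second, we remove the data of one row, which gives square-root cancellation among the rectangles that meet that row.

## 2 Above the Threshold: Algorithm

Let $p,q$ be the marginals of $P$, and put $M=p\otimes q$ and $D=P-M$. A sample from $M$ costs two observations. For arrays $A,\psi$ on $[k]^2$ we write $A(\psi)=\sum_zA(z)\psi(z)$ and $A(S)=A(\mathbf 1_S)$. The promise says that $D(\{D>0\})\ge\varepsilon$.

**Definition 3** (Score). *A score is a function $\psi:[k]^2\to[-1,1]$. We set*
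$$W(\psi)=(P+M)(\psi^2),\qquad \operatorname{val}(\psi)=D(\psi)-3W(\psi).$$

For example,

$$D(S)\ge\varepsilon/2\quad\Longrightarrow\quad\operatorname{val}\big(\tfrac{\varepsilon}{24}\mathbf 1_S\big)\ge\varepsilon^2/96.\tag{2}$$

**Lemma 1.** *(a) Given a score of value at least $\gamma$, the graph can be identified with probability $0.9$ from $O(1/\gamma)$ samples of each kind.*

*(b) Given a finite list $\Psi$ containing a score of value at least $\gamma$, a score of value at least $\gamma/6$ can be found with probability $0.99$ from $O(\log(2|\Psi|)/\gamma)$ observations.*

*Proof.* (a) Take $x$ from a fresh observation, perform $do(X=x)$, and record the outcome $y$. The pair $(x,y)$ has law $P$ in structure (a) and law $M$ otherwise. With independent $z\sim P$ and $z'\sim M$, the variable $\psi(x,y)-\frac12(\psi(z)+\psi(z'))$ has mean $\pm D(\psi)/2$ accordingly. Its variance is at most $2W(\psi)\le D(\psi)$, and $D(\psi)\ge\gamma$. By Chebyshev's inequality, the average of $\lceil80/\gamma\rceil$ copies has the wrong sign with probability at most $0.05$. Test for structure (b) in the same way, and output (c) if both tests are negative.

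(b) Let $\widehat\Gamma(\psi)$ be the average of $n$ copies of $\psi(z)-\psi(z')-2\psi(z)^2-2\psi(z')^2$. Each copy is bounded by $6$, with mean $D(\psi)-2W(\psi)$ and variance at most $18W(\psi)$. Take $n\ge C\log(2|\Psi|)/\gamma$. By Bernstein's inequality and AM–GM, with probability $0.99$ every $\widehat\Gamma(\psi)$ is within $W(\psi)+\gamma/4$ of its mean. The maximizer $\widehat\psi$ then satisfies $D(\widehat\psi)-W(\widehat\psi)\ge\gamma/2$. Return $\widehat\psi/3$. ∎

We also use a standard consequence of the theorem of Warren (1968).

**Lemma 2.** *If $h_1,\dots,h_n$ are polynomials of degree at most two on $\mathbb R^v$, then there are at most $(C(1+n/v))^v$ distinct sets $\{i:h_i(w)>0\}$ as $w$ ranges over $\mathbb R^v$.*

### 2.1 Sketches

Fix an integer $1\le s\le r$, and put

$$\zeta=(\varepsilon/24)^2,\qquad \ell=\lceil4kr/(s\zeta)\rceil,\qquad d=2kr.$$

Let $\mathcal H$ be the set of matrices $AB^{\top}$ such that $A,B\in\mathbb R^{k\times(r+1)}$ have at most $s+1$ nonzero entries in each row.

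**Definition 4** (Sketch). *A sketch is a tuple $(\bar p,\bar q,\mathcal A,\mathcal B)$. The vectors $\bar p,\bar q\in\mathbb R^k$ have entries that are positive integer multiples of $1/k$, and each sums to at most $2$. Each of $\mathcal A,\mathcal B$ is the column span of a $k\times r$ nonnegative integer matrix whose entries sum to at most $\ell$. The space of the sketch is*
$$\mathcal V=\mathcal A\otimes\mathbb R^k+\mathbb R^k\otimes\mathcal B.$$

There are at most $16^k(kr+1)^{2\ell}=e^{O(\ell\log k)}$ sketches.

**Lemma 3.** *There is a sketch with $\bar p\ge p$ and $\bar q\ge q$ for which $D=H+V+E$, where $H\in\mathcal H$, $V\in\mathcal V$ and*
$$\sum_{x,y}\frac{E(x,y)^2}{\bar p(x)\bar q(y)}\le\zeta.$$

We fix one such sketch and call it *correct*.

*Proof.* Let $\bar p(x)=(\lfloor kp(x)\rfloor+1)/k$, and define $\bar q$ likewise. Discard states with $\pi_u=0$. Call $(u,x)$ heavy if $\pi_up_u(x)>p(x)/s$. Each $x$ lies in at most $s$ heavy pairs. Split $p_u=p_u^{\rm H}+p_u^{\rm L}$ into its heavy and remaining entries, and split $q_u$ in the same way. Then

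$$D=\Big(\sum_u\pi_up_u^{\rm H}\otimes q_u^{\rm H}-p\otimes q\Big)+\sum_u\pi_up_u\otimes q_u^{\rm L}+\sum_u\pi_up_u^{\rm L}\otimes q_u^{\rm H}.$$

The first term belongs to $\mathcal H$.

The second term is the mean of the random matrix $e_x\otimes q_u^{\rm L}$, where $(u,x)$ has law $\pi_up_u(x)$. We have $\bar p\ge1/k$ and $q_u^{\rm L}\le q/(s\pi_u)$. So in the norm of the lemma, its expected squared norm is

$$\sum_{u,x}\frac{\pi_up_u(x)}{\bar p(x)}\sum_y\frac{q_u^{\rm L}(y)^2}{\bar q(y)}\le\sum_u\pi_u\cdot k\cdot\frac1{s\pi_u}\le\frac{kr}s.$$

Hence some average of $\ell$ draws is within distance $\sqrt{kr/(s\ell)}\le\sqrt\zeta/2$ of the mean. This average lies in $\mathcal A\otimes\mathbb R^k$, where $\mathcal A$ is the column span of the matrix counting the drawn pairs $(x,u)$.

For the third term, draw $(u,y)$ with law $\pi_uq_u(y)$ and use the matrix $\mathbf 1\{(u,y)\text{ heavy}\}\,p_u^{\rm L}\otimes e_y$. The same bound holds and gives $\mathcal B$. Let $E$ be the sum of the two errors. ∎

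For a kernel $K$ on $[k]^2$, write $K[A]=\sum_{z,z'}A(z)K(z,z')A(z')$.

**Lemma 4.** *To each sketch one can assign vectors $\mu\ge\bar p$ and $\nu\ge\bar q$, each summing to at most $3$, and a positive semidefinite kernel $K_1$, with the following properties. Let $\|A\|^2=\sum_{x,y}A(x,y)^2/(\mu(x)\nu(y))$, let $\Pi$ be the orthogonal projection onto $\mathcal V$ in this norm, and let $K_2$ be the entrywise square of $K_1$.*

1. *$K_1[A]\ge\|\Pi A\|^2$ for all $A$, and $|K_1(z,z')|\le d$ for all $z,z'$.*
2. *For the correct sketch, $K_2[M]\le2d$, and $\sum_{z'}|K_1(z,z')|(P+M)(z')\le4r$ for all $z$.*

*Proof.* Given $\mu$, equip $\mathbb R^k$ with the inner product $\sum_x\alpha(x)\alpha'(x)/\mu(x)$. Let $\Pi_{\mathcal A}$ be the orthogonal projection onto $\mathcal A$, and let $K_{\mathcal A}(x,x')=\langle e_x,\Pi_{\mathcal A}e_{x'}\rangle$. Then $\sum_x\mu(x)K_{\mathcal A}(x,x)=\dim\mathcal A\le r$. So the continuous map

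$$\mu\mapsto\big(\bar p(x)+\mu(x)K_{\mathcal A}(x,x)/r\big)_x$$

preserves the compact convex set $\{\mu\ge\bar p:\sum_x\mu(x)\le3\}$. Take a fixed point, which exists by Brouwer's theorem. It has $K_{\mathcal A}(x,x)\le r$, and therefore $|K_{\mathcal A}(x,x')|\le r$. Choose $\nu$ and $K_{\mathcal B}$ in the same way.

Define

$$K_1((x,y),(x',y'))=\frac{K_{\mathcal A}(x,x')\mathbf 1\{y=y'\}}{\nu(y)}+\frac{\mathbf 1\{x=x'\}K_{\mathcal B}(y,y')}{\mu(x)}.$$

This is the kernel of $\Pi_{\mathcal A}\otimes I+I\otimes\Pi_{\mathcal B}$. The two projections commute, so their sum dominates $\Pi$. Also $|K_1|\le2kr$, because $\mu,\nu\ge1/k$.

For the correct sketch, $M\le\mu\otimes\nu$. Thus $K_2[M]$ is at most the squared Hilbert–Schmidt norm of a sum of two projections of rank at most $kr$, which is at most $4kr$. The last sum in the lemma is at most $2rq(y)/\nu(y)+2rp(x)/\mu(x)\le4r$. ∎

### 2.2 Training a score

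For each sketch, use the positive semidefinite kernel $K=K_1+K_2/d$. It satisfies $|K|\le2|K_1|$. The term $K_2/d$ will absorb the extra variance that arises where $P$ is much larger than $M$.

For a number of steps $n$, put

$$\eta=\frac{\zeta}{8192\,d},\qquad\gamma=\frac{n\eta\zeta}2=\Theta\Big(\frac{n\varepsilon^4}{kr}\Big).$$

Starting from $F_0=0$, draw fresh samples $z_j\sim P$ and $z_j'\sim M$, and set

$$\psi_j=\tanh F_j,\qquad F_{j+1}=F_j+\eta\big[(1-\psi_j(z_j))K(z_j,\cdot)-(1+\psi_j(z'_j))K(z'_j,\cdot)\big].\tag{3}$$

**Lemma 5.** *Suppose that the sketch is correct and $n\ge256r/\zeta$. With probability at least $1/3$, some $j\le n$ satisfies one of the following:*

1. *$\operatorname{val}(\psi_j/48)\ge\gamma/192$;*
2. *$W(\psi_j)<4\gamma$ and $\|\Pi(D-\psi_j\cdot(P+M))\|^2\le\zeta$, where the product is entrywise.*

*Proof.* For $\psi=\tanh F$, consider the concave objective

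$$J(F)=P(\log(1+\psi))+M(\log(1-\psi))=D(F)-(P+M)(\log\cosh F).$$

Since $\log(1+u)\le u-u^2/4$ on $(-1,1)$, we have $J\le D(\psi)-W(\psi)/4$. Therefore

$$48\operatorname{val}(\psi/48)=D(\psi)-W(\psi)/16\ge J+3W(\psi)/16.\tag{4}$$

**Progress in one step.** The gradient of $J$ is the array $A=D-\psi\cdot(P+M)$. Let

$$B=(1-\psi)\cdot P+(1+\psi)\cdot M=A+2(1+\psi)\cdot M.$$

Let $\Delta$ be the increment in (3). Conditional on the past,

$$\mathbb E\,A(\Delta)=\eta K[A],\qquad\mathbb E\,\Delta(w)^2\le16\eta^2\sum_zB(z)K_2(z,w).$$

Also $|\Delta|\le8\eta d\le1/4$, so $1-\tanh^2F$ grows by a factor of at most $2$ along the step. Taylor's theorem and the bound $(1-\psi^2)\cdot(P+M)\le2B$ give

$$\mathbb E\,J(F+\Delta)-J(F)\ge\eta K[A]-32\eta^2K_2[B].$$

The kernel $K_2$ is positive semidefinite and has nonnegative entries. Hence

$$K_2[B]\le2K_2[A]+32K_2[M]\le2dK[A]+64d.$$

By the choice of $\eta$, the expected gain is at least $\eta\zeta/2=\gamma/n$ whenever $K[A]\ge\zeta$.

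In the other direction, concavity, the bound $|A|\le2(P+M)$ and Lemma 4 show that every step gains at most $A(\Delta)\le64\eta r\le\gamma/2$.

**Stopping.** Let $\tau$ be the first $j$ at which $J(F_j)\ge\gamma/2$, or $K[A_j]<\zeta$, or $j=n$. The variable $Z=J(F_\tau)-\tau\gamma/n$ satisfies $Z\le\gamma$, and $\mathbb EZ\ge0$ by optional stopping. So $Z>-\gamma/2$ with probability at least $1/3$.

Suppose this happens. If $J(F_\tau)\ge\gamma/2$, then (4) gives the first alternative. Otherwise $\tau<n$, so $\|\Pi A_\tau\|^2\le K[A_\tau]<\zeta$, and also $J(F_\tau)>-\gamma/2$. If $W(\psi_\tau)\ge4\gamma$, then (4) again gives the first alternative. If not, the second holds. ∎

### 2.3 The algorithm

---

**Algorithm 1**

**Input:** $k,r,\varepsilon,s,n$, and sample access to the model.
**Output:** one of the graphs in Figure 1.

1. Draw twelve independent sequences $(z_j,z_j')_{j<n}$. Run (3) on each sequence for every sketch, using the same samples for all sketches.
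2. Let $\Psi_1$ contain $\psi/48$ for every iterate $\psi$.
3. Let $\widehat P,\widehat M$ be empirical distributions of $n$ fresh samples each. For every iterate $\psi$, with the projection $\Pi$ of its sketch, and for every $H\in\mathcal H$, form
$$G=(I-\Pi)H+\Pi\big(\psi\cdot(\widehat P+\widehat M)\big).$$
Let $\Psi_2$ contain all the scores $\frac\varepsilon{24}\mathbf 1_{\{G>0\}}$.
4. Apply Lemma 1(b) to $\Psi_1$ with target $\gamma/192$, and to $\Psi_2$ with target $\varepsilon^2/96$. Apply it once more to the two outputs, with target $\gamma/1152$.
5. Run the experiments of Lemma 1(a) with the resulting score.

---

*Proof of Theorem 1.1.* First suppose $m_1\ge C_0kr/\varepsilon^2$ for a large constant $C_0$. By Lemma 2, the sets $\{A>0\}$ with $\operatorname{rank}A\le r+1$ form a class of VC dimension $O(kr)$. This class contains $\{D>0\}$.

For a class of VC dimension $v$, a sample of size $O(v/\varepsilon^2)$ estimates the probabilities of all its sets within $\varepsilon/8$ with probability $0.99$ (Talagrand, 1994). Applying this to $P$ and $M$ yields a set with $D(S)\ge\varepsilon/2$. Then (2) and Lemma 1(a) give $m_2=O(1/\varepsilon^2)$.

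In the remaining case, $(r\log k/\varepsilon)^{2/3}<r$. It suffices to show that, for every integer $n$ with

$$\frac k{\varepsilon^2}\Big(\frac{r\log k}\varepsilon\Big)^{2/3}\le n\le\frac{kr}{\varepsilon^2},$$

Algorithm 1 succeeds with $O(n)$ observations and $O(1/\gamma)$ experiments. Choose $s=\lceil(r^2/(\varepsilon^2\log k))^{1/3}\rceil$. In this case we have

$$s\log k\le2r,\qquad \ell=O(ks),\qquad\frac{ks\log k}{2\varepsilon^2}\le n\le k^3,\qquad\gamma\le\varepsilon^2.$$

Also $n\ge256r/\zeta$, since $k$ is large.

**Error analysis.** With probability at least $1-(2/3)^{12}>0.99$, an iterate $\psi$ of the correct sketch satisfies one of the alternatives of Lemma 5. Under the first, $\Psi_1$ contains a score that meets its target.

Under the second, put $E'=\Pi\big(\psi\cdot(P+M-\widehat P-\widehat M)\big)$. Lemma 4 gives $\|\Pi e_z\|^2\le d$, so

$$\mathbb E\|E'\|^2\le dW(\psi)/n\le2\eta d\zeta\le\zeta/100.$$

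Thus $\|E'\|^2\le\zeta$ with probability $0.99$. For the matrix $H$ of Lemma 3,

$$D-G=(I-\Pi)E+\Pi\big(D-\psi\cdot(P+M)\big)+E'.$$

Each term has norm at most $\varepsilon/24$. By Cauchy–Schwarz, $\sum_z|D(z)-G(z)|\le3\|D-G\|\le3\varepsilon/8$. At every point that lies in exactly one of $\{D>0\}$ and $\{G>0\}$, we have $|D|\le|D-G|$. Hence $D(\{G>0\})\ge\varepsilon/2$, and by (2), $\Psi_2$ contains a score that meets its target.

In both cases Step 4 returns a score of value $\Omega(\gamma)$, except with probability $0.03$. Including Step 5, the total error probability is at most $0.15$.

**Sample complexity.** We have $\log|\Psi_1|=O(\ell\log k)$. Since $r^2/\varepsilon^2\le s^3\log k$, selection from $\Psi_1$ costs

$$O\Big(\frac{\ell\log k}{\gamma}\Big)=O\Big(\frac{k^2r^2\log k}{sn\varepsilon^6}\Big)=O\Big(\frac{k^2s^2\log^2k}{n\varepsilon^4}\Big)=O(n).$$

The supports of the two factors of $H$ can be chosen in $e^{O(ks\log k)}$ ways. For fixed supports and a fixed iterate, the entries of $G$ are quadratic polynomials in $O(ks)$ variables. Lemma 2 therefore gives $\log|\Psi_2|=O(ks\log k)$, so selection from $\Psi_2$ costs $O(ks\log k/\varepsilon^2)=O(n)$.

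The other steps also use $O(n)$ observations. Only Step 5 intervenes, and it uses $O(1/\gamma)=O(kr/(n\varepsilon^4))$ experiments. ∎

## 3 Below the Threshold: Hardness

### 3.1 Experiments and posterior overlaps

We compare structures (a) and (c) under a common prior on $P$, indexed by a parameter $\omega$. In all our priors, $X$ is uniform on $[\kappa]$ for some $\kappa\le k$. Interventions on $Y$ then return a known distribution and can be ignored. Values of $X$ outside $[\kappa]$ are given the same mechanism as the value $1$.

Write $\langle u,v\rangle=\frac1k\sum_yu(y)v(y)$ and $L_x(y)=kP[Y=y\mid X=x]$. Our priors have $L_x>0$. For two parameters $\omega,\omega'$, the *overlap of row $x$* is

$$R_x=\langle L_x-1,L'_x-1\rangle.$$

We may assume $m_1\ge k$. We give the algorithm an independent $\mathrm{Poi}(n)$ number of observations in each row, where $n=2m_1/\kappa$. With probability $1-o(1)$ there are at least $m_1$ in total, and in random order they are ordinary samples from $P$.

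A *replica* $\omega'$ is a draw from the posterior, conditionally independent of $\omega$ given the data collected so far in structure (a).

**Lemma 6.** *Suppose the prior is supported on distributions of the form (1), and $\rho_{\rm TV}\ge\varepsilon$ with probability at least $0.98$. Suppose also that, before each experiment of every algorithm with budget $m_2$,*
$$m_2\,\mathbb E\max_xR_x\le\tfrac1{200}\qquad\text{and}\qquad m_2\,\mathbb E\,\chi^2(P[Y]\,\|\,\mathrm{unif})\le\tfrac1{200}.$$
*Then no algorithm solves $\mathrm{CSI}(k,r,\varepsilon)$ with $(m_1,m_2)$ samples.*

*Proof.* Consider an intermediate process with the same observations, in which every experiment returns a uniform symbol. In structure (a), given the past, an experiment at $x$ has density $\bar L_x=\mathbb E[L_x\mid\text{data}]$. Its KL divergence from uniform is at most

$$\langle\bar L_x-1,\bar L_x-1\rangle=\mathbb E[R_x\mid\text{data}].$$

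By the chain rule and Pinsker's inequality, structure (a) is within total variation $0.05$ of the intermediate process. So is structure (c), by the second hypothesis. A successful algorithm would separate (a) from (c) with advantage at least $1/3-0.04-o(1)$, a contradiction. ∎

**Lemma 7.** *Let $(\omega,\mathrm{data})$ have density $\Lambda_\omega(\mathrm{data})$ with respect to a product $\pi\otimes Q$ of probability measures, and let $\omega'$ be a replica given these data. For every $\varphi\ge0$ and every positive function $Z'$ of the data with $\mathbb E_QZ'=1$,*
$$\big(\mathbb E\,\varphi(\omega,\omega')\big)^2\le\mathbb E_{\pi\otimes\pi}\Big[\varphi(\omega,\omega')^2\,\mathbb E_Q\frac{\Lambda_\omega\Lambda_{\omega'}}{Z'}\Big].$$

*Proof.* Put $Z=\mathbb E_\pi\Lambda_\omega$ and $S=\mathbb E_{\pi\otimes\pi}[\Lambda_\omega\Lambda_{\omega'}\varphi^2]$. Two applications of Cauchy–Schwarz give

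$$\mathbb E\varphi=\mathbb E_Q\frac{\mathbb E_{\pi\otimes\pi}[\Lambda_\omega\Lambda_{\omega'}\varphi]}Z\le\mathbb E_Q\sqrt S\le\sqrt{\mathbb E_Q[S/Z']},$$

with the convention $0/0=0$. ∎

The next lemma handles the adaptive choice of rows.

**Lemma 8.** *Suppose $\omega=(g,f(1),\dots,f(\kappa))$, where the $f(x)$ are i.i.d. and independent of $g$. Suppose $L_x$ is a fixed function of $(f(x),g)$. Let $\mathcal G$ be any set of pairs $(g,g')$, and let $\tau>0$. After at most $m_2$ experiments,*
$$\Pr\Big[(g,g')\in\mathcal G,\ \max_xR_x>\tau\Big]\le\kappa\sup_{(g,g')\in\mathcal G}\Big(\mathbb E\big[e^{(n+m_2)R_1}\mathbf 1\{R_1>\tau\}\big]\Big)^{1/2}.$$
*The last expectation is over independent prior draws of $f(1)$ and $f'(1)$.*

*Proof.* Fix $x$. Let $\varphi$ indicate that $(g,g')\in\mathcal G$ and $R_x=\max_{x'}R_{x'}>\tau$. Let $Q$ be the law of the data when every outcome is uniform. Apply Lemma 7, taking $Z'$ to be the marginal likelihood ratio of the observations outside row $x$.

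Fix $\omega,\omega'$ with $\varphi=1$. Under $Q$, an experiment at $x'$ multiplies the conditional expectation of $\Lambda_\omega\Lambda_{\omega'}$ by $1+R_{x'}\le e^{R_x}$. Integrating out the experiments therefore contributes at most $e^{m_2R_x}$, whatever the observations are. The Poisson observations in row $x$ then contribute $e^{nR_x}$.

Now bound $\varphi$ by $\mathbf 1\{(g,g')\in\mathcal G,\,R_x>\tau\}$ and integrate over $f(x),f'(x)$. This produces the expectation in the statement. The remaining factors integrate to $\mathbb E_Q[Z'^2/Z']=1$. Sum over $x$. ∎

### 3.2 Lower Bound

*Proof of Theorem 1.3.* We use $r$ rectangles and $r+2$ hidden states. Replacing $r$ by $r-2$ changes only constants. Take $m_1$ at its upper limit and $m_2\le c\sqrt k/(\varepsilon^2\log^2k)$, where $c$ is chosen last.

**Some definitions.** For an absolute constant $C_1$ fixed below, put

$$h=\max\big\{2,\lceil(64C_1^2\varepsilon^2r)^{1/3}\rceil\big\},\qquad a=h^{-2},\qquad b=h^{-1},$$
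$$t=ra,\qquad\lambda=rab,\qquad\theta=C_1\varepsilon/\sqrt\lambda.$$

Then $\theta\lambda\le1/8$. Also $\lambda\ge\min\{r/8,\,1/(512C_1^2\varepsilon^2)\}$, so we may assume that $\lambda$ exceeds any given absolute constant. In particular $\theta\le1/8$, $t\ge r^{1/3}\ge9\log k$, and $ak=b^2k\ge k^{1/3}$.

We assume that $h$ divides $k$, since rounding $k$ down changes only constants. We take $\kappa=k$, so $n=2m_1/k$. Since $m^\star=\Theta(kr/(h\varepsilon^2))$, a small enough $c$ ensures

$$2n\theta^2b^2\le\tfrac1{100},\qquad2m_2\theta^2b/\sqrt k\le\tfrac1{20}.\tag{5}$$

**Construction.** Independently for each $i\in[r]$, choose two sets. The set $A_i$ contains each row independently with probability $a$. The set $B_i$ is a uniformly random set of $bk$ columns. Define

$$f_i=\mathbf 1_{A_i}-a,\qquad g_i=\mathbf 1_{B_i}-b,\qquad L_x(y)=1+\theta\sum_{i=1}^rf_i(x)g_i(y).$$

Every $L_x$ has average $1$.

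Let $\deg(x)$ count the sets $A_i$ containing row $x$, and let $\deg(y)$ count the sets $B_i$ containing column $y$. Condition on the event that $\deg(x)\le2ra$ and $\deg(y)\le2rb$ for all $x,y$. By Chernoff's bound, this event has probability at least $1-2ke^{-t/3}\ge1/2$. So the conditioned prior has density at most $2$ with respect to the unconditioned one. It also has the form required by Lemma 8, with $f(x)=(f_i(x))_i$ and $g=(g_i)_i$.

Expanding the product gives

$$L_x(y)=\theta\sum_i\mathbf 1_{A_i}(x)\mathbf 1_{B_i}(y)+\big(\tfrac12+\theta\lambda-\theta b\deg(x)\big)+\big(\tfrac12-\theta a\deg(y)\big).$$

Both bracketed terms are at least $1/4$. Thus $P(x,y)=L_x(y)/k^2$ is a sum of $r+2$ nonnegative rank-one matrices, and $L\ge1/2$. The same calculation shows that $L^{(i)}:=L-\theta f_i\otimes g_i\ge1/2$ for every $i$.

**The promise.** Before conditioning, $\sum_if_i(x)g_i(y)$ is a sum of i.i.d. centered variables bounded by $1$, with total variance at least $3\lambda/8$. By the Berry–Esseen theorem, there is an absolute $c_1>0$ such that, for large $\lambda$, its absolute value exceeds $c_1\sqrt\lambda$ with probability at least $0.999$.

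By Markov's inequality, with probability at least $0.99$ under the conditioned prior, this holds for at least half of the pairs $(x,y)$. Fix $C_1=6/c_1$. Then $P$ is at $\ell_1$ distance at least $3\varepsilon$ from uniform. Moreover,

$$\mathbb E\,\chi^2(P[Y]\,\|\,\mathrm{unif})\le2\theta^2rab/k=O(\varepsilon^2/k).\tag{6}$$

So $P[Y]$ is within $\ell_1$ distance $\varepsilon$ of uniform with probability $1-O(1/k)$. It follows that $\rho_{\rm TV}\ge\varepsilon$ with probability at least $0.98$.

**Analysis.** Let $\beta_*=C_2b\log k/\sqrt k$ for a large absolute constant $C_2$, and let

$$\mathcal G=\{(g,g'):|\langle g_i,g'_j\rangle|\le\beta_*\text{ for all }i,j\}.$$

**Claim 1.** *After at most $m_2$ experiments, $\Pr[(g,g')\notin\mathcal G]=O(k^{-4})$.*

*Proof.* Let $\tilde g_i=g_i\mathbf 1\{|A_i|\le2ak\}$. Except with probability $4re^{-ak/3}$, this truncation changes nothing in either $\omega$ or $\omega'$.

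Fix an even integer $p$, and put $u_i=\mathbb E[\tilde g_i^{\otimes p}\mid\text{data}]$. Then

$$\mathbb E\langle\tilde g_i,\tilde g'_j\rangle^p=\mathbb E\langle u_i,u_j\rangle\le\max_i\mathbb E\langle u_i,u_i\rangle.\tag{7}$$

By Jensen's inequality, revealing more data can only increase $\mathbb E\langle u_i,u_i\rangle$.

Fix $i$, and reveal all the other rectangles. Also write

$$L_x=\tfrac12\big(1+2\theta f_i(x)g_i\big)+\big(L^{(i)}_x-\tfrac12\big),$$

and reveal which of these two nonnegative parts generated each sample. For the rest of this proof, replicas refer to the enlarged data.

We apply Lemma 7 with $Z'=1$ to the parameter $(A_i,B_i)$ under its unconditioned law. Under $Q$, the other rectangles have their unconditioned law, and the first part of the mixture is uniform. (If the other rectangles violate the degree bounds, the density is zero and the samples may be defined arbitrarily.) The density $\Lambda$ is at most twice the product of $1+2\theta f_i(x)g_i(y)$ over the samples from the first part.

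Put $\beta=\langle g_i,g'_i\rangle$. One sample in row $x$ contributes a factor $1+2\theta^2f_i(x)f_i'(x)\beta$ to the second moment. Integrating first the experiments and then the observations gives

$$\mathbb E_Q[\Lambda\Lambda']\le4\exp\Big(2m_2\theta^2|\beta|+2n\theta^2\beta\sum_xf_i(x)f'_i(x)\Big).\tag{8}$$

Under independent prior draws, $k\beta=|B_i\cap B_i'|-b^2k$ is a centered hypergeometric variable. Define

$$\Phi=\min\{k\beta^2/b^2,\ k|\beta|\}.$$

Bernstein's inequality holds for sampling without replacement (Hoeffding, 1963), and gives $\Pr[\Phi>u]\le2e^{-3u/8}$. Since $b^2k\ge1$, we also have $|\beta|\le(b/\sqrt k)(1+\Phi)$. By (5), the first term in the exponent of (8) is at most $(1+\Phi)/20$.

For the second term we use (5) and $a=b^2$, in two cases.

- Suppose $|\beta|\le b^2$. The variables $f_i(x)f_i'(x)$ are independent, centered and bounded by $1$, with variance at most $a^2$. Their coefficient has absolute value at most $1/100$. Averaging over $A_i,A_i'$ therefore gives at most $\exp(ka^2(2n\theta^2\beta)^2)\le e^{\Phi/20}$.
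- Suppose $|\beta|>b^2$. When $|A_i|,|A_i'|\le2ak$, Cauchy–Schwarz gives $|\sum_xf_i(x)f_i'(x)|\le3ak$. The term is then at most $6n\theta^2b^2k|\beta|\le\Phi/20$.

Lemma 7 with $\varphi=\langle\tilde g_i,\tilde g'_i\rangle^p$ now gives

$$\mathbb E\langle u_i,u_i\rangle\le\Big(\frac b{\sqrt k}\Big)^p\Big(8\,\mathbb E\big[(1+\Phi)^{2p}e^{\Phi/10}\big]\Big)^{1/2}\le\Big(\frac{Cpb}{\sqrt k}\Big)^p.$$

Take $p=2\lceil3\log k\rceil$. By (7) and Markov's inequality, each truncated overlap exceeds $\beta_*$ in absolute value with probability at most $k^{-6}$. A union bound over the $r^2$ pairs proves the claim. ∎

Put $\tau_0=\theta^2t\beta_*=\Theta(\varepsilon^2\log k/\sqrt k)$.

**Claim 2.** *Fix $(g,g')\in\mathcal G$. For independent prior draws of $f(1)$ and $f'(1)$, we have $\mathbb E\,e^{R_1/(3\tau_0)}=O(1)$.*

*Proof.* Omit the row index, and let $w_i=\sum_jf'_j\langle g_i,g'_j\rangle/\beta_*$. Then $R/\tau_0=\sum_if_iw_i/t$. The degree bound gives $|w_i|\le\sum_j|f_j'|\le3t$.

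Remove the conditioning on $f$, at the cost of a factor $2$. The $f_i$ become independent and centered, with $|f_i|\le1$ and variance at most $a=t/r$. Hence

$$\mathbb E_f\,e^{R/(3\tau_0)}\le2\exp\Big(\frac1r\sum_i\frac{w_i^2}{9t}\Big)\le\frac2r\sum_ie^{w_i^2/(9t)}.$$

Remove the conditioning on $f'$ in the same way. Bernstein's inequality gives $\Pr[|w_i|>u]\le4e^{-u^2/(4t)}$ for $u\le3t$, and larger values do not occur under the prior. Thus $\mathbb E\,e^{w_i^2/(9t)}=O(1)$. ∎

Our bounds on $m_1$ and $m_2$ give $(n+m_2)\tau_0\le1/6$ for small $c$. Put $\tau=60\tau_0\log k$. By Claim 2, for every $(g,g')\in\mathcal G$,

$$\mathbb E\big[e^{(n+m_2)R_1}\mathbf 1\{R_1>\tau\}\big]\le e^{-\tau/(6\tau_0)}\,\mathbb E\,e^{R_1/(3\tau_0)}=O(k^{-10}).$$

Lemma 8 and Claim 1 now yield $\Pr[\max_xR_x>\tau]=O(k^{-4})$. We always have $|R_x|\le\theta^2(3t)^2b=O(\varepsilon^2k)$. Therefore

$$\mathbb E\max_xR_x=O\big(\varepsilon^2\log^2k/\sqrt k\big).$$

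Together with (6), this verifies the hypotheses of Lemma 6 for a small enough $c$. ∎

## 4 Discussion

When two variables interact through a hidden variable with few states, observations do not replace experiments gradually. For $r\le\sqrt k$, we have located the point where they begin to help and determined the number of experiments on both sides of it. For $\varepsilon\gg r^{-1/2}$, this point lies below the cost of learning by a factor of about $(\varepsilon^2r)^{1/3}$.

Three questions remain. Algorithm 1 takes exponential time, and we do not know whether an efficient algorithm achieves the same threshold. For $r>\sqrt k$, our bounds do not determine the tradeoff in the range $k^{3/2}/\varepsilon^2\ll m_1\ll m^\star$, when that range is nonempty. Finally, for growing $r$ we do not know whether the jump occurs within a constant-factor window, as it does for fixed $r$.

## A Proof of Theorem 1.4

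Assume that $k$ is even. Following Paninski (2008), a *paired sign vector* is a vector $g\in\{\pm1\}^k$ with $g(2i)=-g(2i-1)$, whose $k/2$ free signs are independent and uniform. The overlap $\beta=\langle g,g'\rangle$ of two independent such vectors satisfies

$$\mathbb E\,e^{u\beta}\le e^{u^2/k}\quad(u\in\mathbb R),\qquad\Pr[|\beta|>u]\le2e^{-ku^2/4}\quad(u>0).\tag{9}$$

Let $f,g$ be independent paired sign vectors, let $\theta=2\varepsilon$, and set

$$P(x,y)=\frac{1+\theta f(x)g(y)}{k^2}=\frac12\sum_{u=\pm1}\frac{1+uf(x)}k\cdot\frac{1+u\theta g(y)}k.\tag{10}$$

This distribution has two hidden states, uniform marginals, and $\rho_{\rm TV}=\varepsilon$.

Give the algorithm exactly $m_1\le k/(4\theta^2)$ observations. Let $Q$ be the law of the data when all samples are uniform. Let $Z_a$ and $Z_c$ be the likelihood ratios of structures (a) and (c) with respect to $Q$, averaged over the prior. Then $Z_c=\mathbb E_Q[Z_a\mid\text{observations}]$.

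Put $\alpha=\langle f,f'\rangle$. In the second moment, an observation contributes $1+\theta^2\alpha\beta$, and any experiment contributes at most $1+\theta^2|\beta|$. Hence

$$\begin{aligned}\mathbb E_Q(Z_a-Z_c)^2=\mathbb E_QZ_a^2-\mathbb E_QZ_c^2&\le\mathbb E\big[e^{m_1\theta^2\alpha\beta}(e^{m_2\theta^2|\beta|}-1)\big]\\&\le\mathbb E\big[e^{k\beta^2/16}(e^{m_2\theta^2|\beta|}-1)\big],\end{aligned}$$

where the last step applies (9) to $\alpha$. If $m_2\theta^2\le c\sqrt k$, the tail bound in (9) shows that the last expression is $O(c)$. The two structures are then within total variation $O(\sqrt c)$, which is less than $1/3$ for small $c$. ∎

## B Proof of Theorem 1.2

For the term $1/\varepsilon^2$, fix $f$ and $g$ in (10). Each experiment contributes at most $\theta^2=4\varepsilon^2$ to the KL divergence between structures (a) and (c). Observations contribute nothing.

For the other term, suppose $m_2$ is at most $c$ times the minimum in the theorem. Take $\kappa=r$ and $\theta=6\varepsilon$. Let $L_x=1+\theta f_x$, where $f_1,\dots,f_r$ are independent paired sign vectors. This distribution has the form (1), with $U=X$.

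Write $\bar f=\frac1r\sum_xf_x$. Then $\rho_{\rm TV}=\frac\theta2(1-\langle\bar f,\bar f\rangle)$. The quantity $\langle\bar f,\bar f\rangle$ is an average of $k/2$ independent variables in $[0,1]$ with mean $1/r\le1/2$. So $\rho_{\rm TV}\ge\varepsilon$ with probability $1-o(1)$. Since $m_1\ge k/\varepsilon^2$, we also have

$$m_2\,\mathbb E\,\chi^2(P[Y]\,\|\,\mathrm{unif})=m_2\theta^2/r=O(c).$$

Apply Lemma 8 with no shared parameter $g$ and with $n=2m_1/r$. Here $R_1=\theta^2\beta$, with $\beta$ as in (9). Put $u=(n+m_2)\theta^2$ and $v=u+\sqrt{10k\log k}$. Then

$$\mathbb E\big[e^{u\beta}\mathbf 1\{\beta>5v/k\}\big]\le e^{(u+v)^2/k-5v^2/k}\le k^{-10}.$$

Thus $\Pr[\max_xR_x>5\theta^2v/k]\le k^{-4}$. Since $|R_x|\le\theta^2$ always,

$$m_2\,\mathbb E\max_xR_x=O\Big(\frac{m_1m_2\varepsilon^4}{kr}+\frac{m_2^2\varepsilon^4}k+m_2\varepsilon^2\sqrt{\frac{\log k}k}\Big)=O(c).$$

For a small enough $c$, Lemma 6 completes the proof. ∎
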